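# ON THE CONVERGENCE RATE OF THE OBJECTIVE VALUES IN THE OVER-RELAXED PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the objective values of a real-valued convex function at the iterates of the generalized proximal point algorithm, with proximal parameters $\lambda_k$ and relaxation parameters $\gamma_k\in(0,2)$. Over-relaxation makes these values non-monotone. We show that the gap is nevertheless $O(1/\sum_{j<k}\gamma_j\lambda_j)$ whenever $\lambda_k/(2-\gamma_k)$ is bounded. For constant parameters and Lipschitz functions, we find the exact leading term of the worst-case gap for every $\gamma\in[1,2)$, and the relaxation that minimizes it. For constant parameters, under the restricted secant inequality with a unique minimizer, we find the exact worst-case asymptotic linear factor for every $\gamma\in(0,2)$. This factor is discontinuous: it jumps to its square root as soon as $\gamma$ exceeds $1$. Under either the restricted secant or the Polyak–Łojasiewicz inequality, every constant relaxation $\gamma\ne1$ has a strictly larger worst-case factor than the classical algorithm.

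**Keywords.** Generalized proximal point algorithm, Over-relaxation, Moreau envelope, Restricted secant inequality, Polyak–Łojasiewicz inequality.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f$ is proper, closed and convex, with optimal value $f^*$ and a nonempty solution set $S$. The proximal point algorithm (PPA) of Martinet [11] and Rockafellar [12] iterates the mapping

$$\operatorname{prox}_{\lambda,f}(x):=\arg\min_{y}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

The generalized proximal point algorithm (GPPA) [6] adds a relaxation step:

$$p_k=\operatorname{prox}_{\lambda_k,f}(x_k),\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kp_k, \tag{1.2}$$

with $\lambda_k>0$ and $\gamma_k\in(0,2)$. The choice $\gamma_k=1$ gives the PPA. Over-relaxation, $\gamma_k>1$, is the choice usually recommended in practice.

For the PPA, Güler [9] proved that $f(x_k)-f^*=O(1/\sum_{j<k}\lambda_j)$, and Taylor, Hendrickx and Glineur [15] found the sharp constant. Known sharp results for the GPPA measure quantities other than $f(x_k)$. Tao and Yuan [14] and Gu and Yang [8] treat the distance to the solution. Wang, Ma, Yang and Zhou [17] treat $f(p_k)$ and the residual, for constant $\lambda_k$. Under the Polyak–Łojasiewicz inequality, the sharp factor of the PPA is due to Chen et al. [2]. The results of Cortild and Ketels [4] on gradient descent apply to the Moreau envelope along the GPPA with constant $\lambda_k$.

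Xian and Guo [18] estimate $f(x_k)$ itself, with both parameters varying. For $\gamma_k\le1$ they prove a sublinear rate, and then a linear rate under several regularity conditions. Their argument rests on

$$f(x_{k+1})\le(1-\gamma_k)f(x_k)+\gamma_kf(p_k), \tag{1.3}$$

which is reversed when $\gamma_k>1$. Their linear factor for the objective is best at $\gamma_k=1$, the end of their range. This raises the question studied here: *what happens to $f(x_k)$ beyond $\gamma_k=1$, and does over-relaxation improve it?*

Some continuity is needed, since for the indicator function of a point all the values $f(x_k)$ can be infinite. For constant $\lambda_k$ and Lipschitz $f$, one can bound $f(x_k)-f(p_k)$ by the residual, as Davis and Yin [5] do for splitting methods. With [17, Remark 3.1], this gives the order $O(1/k)$ for constant $\gamma\le\sqrt2$. We know of no corresponding bound for freely varying $\lambda_k$, and of no sharp bound at the over-relaxed iterates. For real-valued $f$, we prove the following.

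1. The rate $O(1/\sum_{j<k}\gamma_j\lambda_j)$ holds whenever $\lambda_k/(2-\gamma_k)$ is bounded. The parameters need not be monotone, slowly varying or bounded away from zero (Theorem 3.2).
2. For constant parameters and $M$-Lipschitz $f$, we determine the leading term of the worst-case gap for all $\gamma\in[1,2)$. With initial distance at most $R$, it is smallest at $\gamma=\sqrt{1+R^2/(2\lambda M)^2}$, provided this number is below $2$. For $\gamma\le\sqrt2$ and all but possibly finitely many horizons, we obtain the exact worst case (Theorem 3.4).
3. For constant parameters, under the restricted secant inequality with a unique minimizer, we determine the worst-case asymptotic factor of $f(x_k)-f^*$ for all $\gamma\in(0,2)$. It jumps to its square root at $\gamma=1$, already for strongly convex functions of two variables (Theorem 3.6).

Thus, in the worst case, moderate over-relaxation improves the objective values in the sublinear regime, while every constant over-relaxation slows them in this linear regime.

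Section 2 fixes the notation and recalls standard facts. Section 3 contains the three theorems, and Section 4 lists what remains open.

## 2. Preliminaries

We write $\Pi_S$ for the projection onto $S$. Fix $x^*\in S$ and $R>0$ with $\|x_0-x^*\|\le R$, and let $B$ be the closed ball with center $x^*$ and radius $R$. For the iteration (1.2), put

$$g_k:=\frac{x_k-p_k}{\lambda_k}\in\partial f(p_k),\qquad h_k:=\gamma_k\lambda_k,\qquad T_k:=\sum_{j=0}^{k-1}h_j,$$

so that $x_{k+1}=x_k-h_kg_k$.

**Definition 2.1.** Let $\mu>0$. We say that $f$ satisfies the restricted secant inequality (RSI), the Polyak–Łojasiewicz inequality (PL), or quadratic growth (QG) with constant $\mu$ if there is $\nu>0$ such that the corresponding inequality below holds whenever $f(x)\le f^*+\nu$ and $g\in\partial f(x)$:

$$\mu\operatorname{dist}^2(x,S)\le\langle g,x-\Pi_S(x)\rangle, \tag{RSI}$$

$$2\mu\,(f(x)-f^*)\le\|g\|^2, \tag{PL}$$

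$$\frac\mu2\operatorname{dist}^2(x,S)\le f(x)-f^*. \tag{QG}$$

With this normalization, a $\mu$-strongly convex function satisfies all three conditions with constant $\mu$. For convex functions they are equivalent, up to constants, to one another and to the subdifferential error bound [10, Theorem 3.1].

For $s>0$, the Moreau envelope is $f_s(x):=\min_y\{f(y)+\|x-y\|^2/(2s)\}$, and we set $f_0:=f$. The following facts are standard; see [1] for background.

**Lemma 2.2.** *Let $s>0$, $q=\operatorname{prox}_{s,f}(x)$ and $v=(x-q)/s$.*

(i) *The gradient $\nabla f_s$ is $1/s$-Lipschitz, and $\nabla f_s(x)=v\in\partial f(q)$.*

(ii) *$f_s(x)=f(q)+\frac s2\|v\|^2\le f(x)$, and $\frac{d}{ds}f_s(x)=-\frac12\|v\|^2$.*

(iii) *$\|\nabla f_s(x)\|$ is nonincreasing in $s$, and is at most $\|g\|$ for every $g\in\partial f(x)$.*

(iv) *The mapping $(1-\gamma)I+\gamma\operatorname{prox}_{s,f}$ is nonexpansive for $\gamma\in[0,2]$.*

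By (ii) and (iii),

$$f_s(x)-f_t(x)\ge\frac{t-s}2\|\nabla f_t(x)\|^2\qquad(0<s\le t). \tag{2.1}$$

By (iv), the iterates and their proximal points, for any proximal parameter, lie in $B$. A real-valued convex function is Lipschitz on $B$.

## 3. Convergence Rate of the Objective Values

A linear rate can be derived from Definition 2.1 only after the iterates reach the sublevel set, so we begin with the sublinear rate. We need a substitute for (1.3) that is insensitive to changes of $\lambda_k$. We use a Moreau envelope whose parameter decreases by twice the step length. Condat and Richtárik [3] use such a potential for proximal stochastic gradient descent, and trace it to Grimmer and Shen. The next lemma shows that it also decreases along relaxed proximal steps.

**Lemma 3.1.** *Let $\lambda>0$, $\gamma\in(0,2)$, $h=\gamma\lambda$ and $x^+=(1-\gamma)x+\gamma\operatorname{prox}_{\lambda,f}(x)$. If $s\ge2\lambda/(2-\gamma)$, then*

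$$f_s(x^+)\le f_{s+2h}(x).$$

*Proof.* Let $p=\operatorname{prox}_{\lambda,f}(x)$, $g=(x-p)/\lambda$ and $t=s+2h$. The affine function $\ell:=f(p)+\langle g,\cdot-p\rangle$ minorizes $f$ and agrees with it at $p$. For $y\in\operatorname{dom}f$, put

$$e:=x-tg-y,\qquad \theta:=\frac{s+h-\lambda}{t-\lambda}\in(0,1),\qquad z:=\theta y+(1-\theta)p.$$

Then $z=x^+-sg-\theta e$. By convexity,

$$f(z)-\ell(z)\le\theta\big(f(y)-\ell(y)\big)\le f(y)-\ell(y).$$

Expanding the squares gives

$$\ell(z)+\frac{\|x^+-z\|^2}{2s}=\ell(x)-\frac t2\|g\|^2+\frac{\theta^2\|e\|^2}{2s},$$

$$\ell(y)+\frac{\|x-y\|^2}{2t}=\ell(x)-\frac t2\|g\|^2+\frac{\|e\|^2}{2t}.$$

Moreover $\theta^2/s\le1/t$, because

$$s(t-\lambda)^2-t(s+h-\lambda)^2=\gamma\lambda^2\big[(2-\gamma)s-2(\gamma-1)^2\lambda\big]\ge0.$$

Hence

$$f_s(x^+)\le f(z)+\frac{\|x^+-z\|^2}{2s}\le f(y)+\frac{\|x-y\|^2}{2t}.$$

Minimizing over $y$ proves the lemma. □

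An $O(1/T_N)$ bound on the envelope alone gives only $O(1/\sqrt{T_N})$ for its gradient, and hence for $f(x_N)-f^*$. The main work in the next proof is to recover the lost order without using monotonicity of the residual.

**Theorem 3.2** (Sublinear rate for arbitrary parameters). *Let $f$ be proper, closed and convex, let $N\ge1$, and let $\{x_k\}$ be generated by (1.2). Suppose that $\sigma\ge2\lambda_k/(2-\gamma_k)$ for all $k<N$. Then*

$$f_\sigma(x_N)-f^*\le\frac{R^2}{2\sigma+4T_N}, \tag{3.1}$$

$$\|\nabla f_{2\sigma}(x_N)\|^2\le\frac{20R^2}{T_N^2}. \tag{3.2}$$

*If, in addition, $f$ is finite and $M$-Lipschitz on $B$, then*

$$f(x_N)-f^*\le\frac{R^2+36\,\sigma MR}{4T_N}. \tag{3.3}$$

*Proof.* Repeated use of Lemma 3.1 gives

$$f_\sigma(x_k)\le f_{\sigma+2(T_k-T_j)}(x_j)\qquad(0\le j\le k\le N). \tag{3.4}$$

Taking $j=0$ and using $f_t(x_0)\le f^*+R^2/(2t)$, we obtain (3.1), and the same bound at each earlier index.

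To prove (3.2), define

$$r_k:=\|\nabla f_{2\sigma}(x_k)\|,\qquad u_j:=T_N-T_j,\qquad I_j:=\sum_{k=j}^{N-1}h_kr_k^2+\frac\sigma2r_N^2.$$

Since $\gamma_k(2-\gamma_k)\le1$, we have $h_k\le\sigma/2$. Lemma 3.1, (2.1) and Lemma 2.2(iii) therefore give

$$f_\sigma(x_k)-f_\sigma(x_{k+1})\ge f_\sigma(x_k)-f_{\sigma+2h_k}(x_k)\ge h_kr_k^2.$$

Also $f_\sigma(x_N)-f_{2\sigma}(x_N)\ge\frac\sigma2r_N^2$ by (2.1). Summing, we get

$$I_j\le f_\sigma(x_j)-f_{2\sigma}(x_N). \tag{3.5}$$

Next we show that

$$I_j\le(u_j+10\sigma)\,r_j^2\qquad(0\le j\le N). \tag{3.6}$$

Fix $j$, and let $q=\operatorname{prox}_{2\sigma,f}(x_j)$ and $v=\nabla f_{2\sigma}(x_j)\in\partial f(q)$. The mapping used in step $k$ is nonexpansive, and it moves $q$ by $h_k\|\nabla f_{\lambda_k}(q)\|\le h_kr_j$. Thus

$$\|x_k-q\|\le(2\sigma+T_k-T_j)\,r_j\qquad(j\le k\le N).$$

This has two consequences. First, by Lemma 2.2(i) and (iii),

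$$r_k\le\|\nabla f_{2\sigma}(q)\|+\frac{\|x_k-q\|}{2\sigma}\le\frac94r_j\qquad\text{if }0\le T_k-T_j\le\frac\sigma2. \tag{3.7}$$

Second, taking envelopes in $f\ge f(q)+\langle v,\cdot-q\rangle$ gives

$$f_{2\sigma}(x_N)\ge f(q)+\langle v,x_N-q\rangle-\sigma r_j^2.$$

Since $f(q)=f_{2\sigma}(x_j)-\sigma r_j^2$, it follows that

$$f_{2\sigma}(x_j)-f_{2\sigma}(x_N)\le(u_j+4\sigma)\,r_j^2. \tag{3.8}$$

If $u_j<\sigma/2$, then (3.7) gives $I_j\le6\sigma r_j^2$, which implies (3.6). Otherwise, let $i\le N$ be the first index with $T_i-T_j\ge\sigma/2$. Then $T_i-T_j\le\sigma$, so (3.7) gives $I_j-I_i\le6\sigma r_j^2$. By (3.4), $f_\sigma(x_i)\le f_{2\sigma}(x_j)$. Hence (3.5) and (3.8) give $I_i\le(u_j+4\sigma)r_j^2$. This proves (3.6).

We finish with an argument resembling suffix averaging [13]. For $j<N$, inequality (3.6) yields

$$I_{j+1}=I_j-h_jr_j^2\le\frac{u_{j+1}+10\sigma}{u_j+10\sigma}\,I_j.$$

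So $I_j/(u_j+10\sigma)$ is nonincreasing in $j$, and its last value is $r_N^2/20$. Let $j$ be the first index with $T_j\ge T_N/2$. Then $u_j\ge(T_N-\sigma)/2$. Moreover, (3.5) and (3.1) at index $j$ give $I_j\le R^2/(2T_N)$. Therefore

$$\frac{r_N^2}{20}\le\frac{I_j}{u_j+10\sigma}\le\frac{R^2}{T_N^2},$$

which is (3.2).

Finally, let $q_N=\operatorname{prox}_{2\sigma,f}(x_N)\in B$. Then $f(q_N)\le f_\sigma(x_N)$ and $\|x_N-q_N\|=2\sigma r_N\le9\sigma R/T_N$. Lipschitz continuity and (3.1) give (3.3). □

**Remark 3.3.** The bound (3.1) is attained for every choice of parameters. Take $f(y)=\varepsilon|y|$ on $\mathbb R$, with $\varepsilon=R/(\sigma+2T_N)$ and $x_0=R$. Then $x_k=R-\varepsilon T_k$ and $f_\sigma(x_N)=\varepsilon x_N-\sigma\varepsilon^2/2=R^2/(2\sigma+4T_N)$.

Suppose now that $f$ is real-valued, that one $\sigma$ serves for all $k$, and that $T_k\to\infty$. By (3.3), the iterates eventually stay in any given sublevel set $[f\le f^*+\nu]$. Under (QG) we then have, for large $k$,

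$$f_\sigma(x_k)-f^*\ge\frac{\operatorname{dist}^2(x_k,S)}{2(\sigma+1/\mu)}.$$

Restarting (3.1) shows that the distance to $S$ is at least halved whenever $T_k$ increases by $2(\sigma+1/\mu)$. Hence $f(x_k)-f^*\le M\operatorname{dist}(x_k,S)$ decays exponentially in $T_k$ under any of the conditions in Definition 2.1.

From now on, $\lambda_k\equiv\lambda$ and $\gamma_k\equiv\gamma$. Let $E_N$ be the supremum of $f(x_N)-f^*$ over all dimensions, all $M$-Lipschitz convex functions with a minimizer, and all $x_0$ with $\operatorname{dist}(x_0,S)\le R$. For $\gamma\in[1,2)$, put $c:=(\gamma-1)\lambda$ and $\tau_N:=N\gamma\lambda-c$. For $\tau\ge\lambda$, define

$$H(\tau):=\max_{0\le d\le R}\Big\{\Big(1-\frac c\tau\Big)\frac{R^2-d^2}{4\tau}+\frac{cMd}\tau\Big\}. \tag{3.9}$$

Explicitly,

$$H(\tau)=\begin{cases}\dfrac{(\tau-c)R^2}{4\tau^2}+\dfrac{c^2M^2}{\tau-c},&\text{if }2cM\tau\le(\tau-c)R,\\[2ex] \dfrac{cMR}{\tau},&\text{otherwise.}\end{cases}$$

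**Theorem 3.4** (Exact sublinear rate). *Let $\gamma\in[1,2)$.*

(i) *If $\gamma\le\sqrt2$ and $M\tau_N\ge R$, then $E_N=H(\tau_N)$.*

(ii) *For every $\gamma\in[1,2)$, we have $E_N=H(\tau_N)+O(N^{-2})$ as $N\to\infty$. In particular,*

$$\lim_{N\to\infty}N\gamma\lambda\,E_N=\begin{cases}R^2/4+c^2M^2,&\text{if }2cM\le R,\\ cMR,&\text{otherwise.}\end{cases} \tag{3.10}$$

The upper bound uses an energy inequality of a known type [7, 16, 19]. For $\gamma\le\sqrt2$ it is essentially [17, (22)]. We give a short proof that also covers larger $\gamma$.

*Proof.* *Upper bound.* Replacing $f$ by $\lambda f$ and translating, we may assume that $\lambda=1$, $x^*=0$ and $f^*=0$. Then $c=\gamma-1\in[0,1)$. Put $\phi_k=f(p_k)$ and $G_k=\|g_k\|^2$. Define

$$t_0=1,\qquad t_{k+1}=\min\{t_k+\gamma,\ t_k/c\},$$

with $t_k/0=+\infty$, and

$$V_k:=\|x_k\|^2+2(t_k-1)\phi_k+(t_k^2-1)G_k.$$

We claim that $V_{k+1}\le V_k$. Since $x_k=p_k+g_k$, $x_{k+1}=p_k-cg_k$ and $\langle g_k,p_k\rangle\ge\phi_k\ge0$, we have

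$$\|x_k\|^2-\|x_{k+1}\|^2\ge2\gamma\phi_k+(1-c^2)G_k.$$

With $w=t_{k+1}-1\ge0$, this gives

$$V_k-V_{k+1}\ge2w(\phi_k-\phi_{k+1})+(t_k^2-c^2)G_k-w(w+2)G_{k+1}. \tag{3.11}$$

As $p_k-p_{k+1}=cg_k+g_{k+1}$, the subgradient inequalities read

$$G_{k+1}+c\langle g_k,g_{k+1}\rangle\le\phi_k-\phi_{k+1}\le cG_k+\langle g_k,g_{k+1}\rangle. \tag{3.12}$$

Comparing the outer terms and using $2\langle g_k,g_{k+1}\rangle\le G_k+G_{k+1}$ shows that $G_{k+1}\le G_k$. Eliminating the inner product shows that

$$(1-c)(\phi_k-\phi_{k+1})\ge G_{k+1}-c^2G_k. \tag{3.13}$$

If $G_{k+1}\le c^2G_k$, then (3.11), the left half of (3.12) and the Cauchy–Schwarz inequality give

$$V_k-V_{k+1}\ge t_k^2G_k-\big(c\|g_k\|+w\|g_{k+1}\|\big)^2\ge(t_k^2-c^2t_{k+1}^2)G_k\ge0.$$

If $c^2G_k\le G_{k+1}\le G_k$, insert (3.13) into (3.11). The resulting lower bound is affine in $G_{k+1}$. Its values at the two endpoints are

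$$(t_k^2-c^2t_{k+1}^2)G_k\qquad\text{and}\qquad\big(t_k^2-(t_{k+1}-\gamma)^2\big)G_k.$$

Both are nonnegative, since $ct_{k+1}\le t_k$ and $-1\le t_{k+1}-\gamma\le t_k$. The claim follows.

Write $p,g,t$ for $p_{N-1},g_{N-1},t_{N-1}$, and let $d=\|p-tg\|$. Then

$$R^2\ge V_{N-1}=d^2+2(t+1)\langle g,p\rangle+2(t-1)f(p)\ge d^2+4tf(p).$$

With $\kappa=c/t\in[0,1)$, we have $x_N=(1-\kappa)p+\kappa(p-tg)$. Consequently,

$$f(x_N)\le f\big((1-\kappa)p\big)+\kappa Md\le(1-\kappa)\frac{R^2-d^2}{4t}+\kappa Md\le H(t).$$

Now $t_{k+1}=t_k+\gamma$ exactly when $(1-c)t_k\ge c\gamma$. If $\gamma\le\sqrt2$, this holds from $k=0$ on, so $t=\tau_N$. In general, $t_k$ grows geometrically until the condition holds. Hence $\tau_N-t$ is constant for large $N$, and $H(t)=H(\tau_N)+O(N^{-2})$.

*Lower bound.* Let $\lambda$ be arbitrary, $\tau=\tau_N\ge R/M$ and $d\in[0,R]$. Choose $x_0\in\mathbb R^2$ with $\|x_0\|=R$, and a unit vector $u$ such that

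$$\langle u,x_0\rangle=\frac{R^2-d^2}{2\tau M}-d.$$

This is possible because the right side lies in $[-R,R]$. Set

$$p=\frac{x_0+du}2,\qquad g=\frac{x_0-du}{2\tau},\qquad f(y)=\max\{0,\ \langle g,y\rangle,\ M\langle u,y\rangle\}.$$

Since $\|g\|\le R/\tau\le M$, the function $f$ is $M$-Lipschitz. It is minimized at the origin. We have $x_0=p+\tau g$ and $p-\tau g=du$, and also

$$\langle g,p\rangle=M\langle u,p\rangle=\frac{R^2-d^2}{4\tau},\qquad \tau\langle g-Mu,g\rangle=d\big(M-\langle g,u\rangle\big)\ge0.$$

Thus the piece $\langle g,\cdot\rangle$ is active on the ray $\{p+sg:s\ge0\}$, so $g$ is a subgradient at every point of this ray. By induction, $p_k=p+(N-1-k)\gamma\lambda g$ for $k<N$. Hence $x_N=p-cg$, and

$$f(x_N)\ge M\langle u,x_N\rangle=\Big(1-\frac c\tau\Big)\frac{R^2-d^2}{4\tau}+\frac{cMd}\tau.$$

Maximizing over $d$ gives $E_N\ge H(\tau_N)$. The limit (3.10) follows from (3.9). □

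**Remark 3.5.** By (3.10), a relaxation $\gamma\in(1,2)$ has a smaller leading term than the PPA exactly when $4(\gamma-1)\lambda^2M^2<R^2$. If $R<2\sqrt3\,\lambda M$, the leading term is minimized at

$$\gamma=\sqrt{1+\frac{R^2}{4\lambda^2M^2}}.$$

Otherwise it decreases throughout $[1,2)$.

For $\gamma=3/2$ and $\sigma=4\lambda$, the limit (3.10) is at least $\max\{R^2/4,\ \sigma MR/8\}$. So, for large $T_N/\sigma$, the bound (3.3) is sharp up to an absolute constant in terms of $\sigma$, $T_N$, $M$ and $R$.

We now turn to linear convergence. Define the asymptotic factor

$$\omega(f,x_0):=\limsup_{k\to\infty}\big(f(x_k)-f^*\big)^{1/k}.$$

Given $\mu>0$, put

$$m:=\lambda\mu,\qquad \rho:=1-\frac{\gamma m}{1+m},\qquad W(\gamma):=\begin{cases}\max\{1-\gamma,\ \rho^2\},&0<\gamma\le1,\\ \max\{\gamma-1,\ \rho\},&1<\gamma<2.\end{cases}$$

In our normalization, $\rho$ is the one-step factor for the objective obtained under (PL) in [18, Theorem 3.3] for $\gamma\le1$.

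**Theorem 3.6** (Exact linear rate). *Let $f:\mathbb R^n\to\mathbb R$ be convex with $S\ne\emptyset$, and let $\lambda>0$ and $\gamma\in(0,2)$ be constant.*

(i) *If $\gamma\le1$ and $f$ satisfies (RSI) or (PL) with constant $\mu$, then $\omega(f,x_0)\le W(\gamma)$.*

(ii) *If $\gamma>1$, $f$ satisfies (RSI) with constant $\mu$, and $S$ is a singleton, then $\omega(f,x_0)\le W(\gamma)$.*

(iii) *For every $\gamma\in(0,2)$, the supremum of $\omega(f,x_0)$ over all $\mu$-strongly convex $f:\mathbb R^2\to\mathbb R$ and all $x_0$ equals $W(\gamma)$.*

*Proof.* Assume that $f^*=0$. By Theorem 3.2, $f(x_k)\to0$. Hence, for large $k$, all proximal points of $x_k$ lie in the sublevel set of Definition 2.1. In (i) and (ii) we consider only such $k$.

(i) By (1.3), it suffices to prove that $f(p_k)=O(\rho^{2k})$. Since $f(p_k)\le f_\lambda(x_k)$, we bound the latter. Put $b=1-\gamma$, so that $\rho=(1+bm)/(1+m)$.

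Suppose that (RSI) holds. The function $\operatorname{dist}(\cdot,S)$ is convex. At $p_k\notin S$, its gradient is the unit vector along $p_k-\Pi_S(p_k)$. Since $x_k=p_k+\lambda g_k$, (RSI) gives

$$\operatorname{dist}(x_k,S)\ge(1+m)\operatorname{dist}(p_k,S),$$

and this is trivial if $p_k\in S$. By convexity again, $\operatorname{dist}(x_{k+1},S)\le\rho\operatorname{dist}(x_k,S)$. It remains to use $f_\lambda(x_k)\le\operatorname{dist}^2(x_k,S)/(2\lambda)$.

Suppose that (PL) holds. Here we follow [2, 4]. For $x=x_{k+1}$, Lemma 2.2 and (PL) give

$$f_s(x)\le\frac{1+s\mu}{2\mu}\|\nabla f_s(x)\|^2.$$

By Lemma 2.2(ii), $(1+s\mu)f_s(x)$ is therefore nonincreasing for $s\ge0$. Hence

$$f_\lambda(x_{k+1})\le\rho f_{b\lambda}(x_{k+1})\le\rho\Big(f(p_k)+\frac{b\lambda}2\|g_k\|^2\Big)\le\rho^2f_\lambda(x_k).$$

The last inequality follows from

$$\rho f_\lambda(x_k)-f(p_k)-\frac{b\lambda}2\|g_k\|^2=\frac{\gamma\lambda}{1+m}\Big(\frac12\|g_k\|^2-\mu f(p_k)\Big)\ge0.$$

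(ii) Let $S=\{0\}$ and $\beta=1/(2+2m)$. By (RSI), $\langle x_k-p_k,p_k\rangle\ge m\|p_k\|^2$. Equivalently, $\|p_k-\beta x_k\|\le\beta\|x_k\|$. Thus

$$\|x_{k+1}\|\le\big(|1-\gamma+\gamma\beta|+\gamma\beta\big)\|x_k\|=\max\{\gamma-1,\rho\}\,\|x_k\|.$$

Since $f$ is Lipschitz on $B$, the claim follows.

(iii) The upper bound is contained in (i) and (ii). For the lower bound, the function $f(y)=\frac\mu2\|y\|^2$ gives $x_k=\rho^kx_0$, so $\omega=\rho^2$ for $x_0\neq0$. The function $f(y)=\frac\mu2\|y\|^2+\|y\|$, with $0<\|x_0\|\le\lambda$, gives $p_k=0$ and $x_k=(1-\gamma)^kx_0$, so $\omega=|1-\gamma|$.

It remains to treat the case $a:=\gamma-1>0$ and $\rho>a$. Since $\rho=(1-am)/(1+m)$, we have $am<1$. Choose $m'\in(m,1/a)$ and put

$$\rho':=\frac{1-am'}{1+m'}\in(0,\rho),\qquad \alpha:=\frac{\log\rho'}{\log\rho}>1,\qquad K:=\frac{(1+m)^\alpha}{1+m'}.$$

We first show that $K>1$. This inequality is equivalent to

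$$\frac{-\log\rho'}{\log(1+m')}>\frac{-\log\rho}{\log(1+m)}=1+\frac{-\log(1-am)}{\log(1+m)}.$$

The last quotient is strictly increasing in $m\in(0,1/a)$. Indeed, $-\log(1-am)/m$ is positive and increasing, while $\log(1+m)/m$ is positive and strictly decreasing. So $K>1$. This is the step that requires $\gamma>1$.

Now define

$$Q(y):=\frac{my_1^2+m'y_2^2}{2\lambda},\qquad f(y):=Q(y)+\max\{0,\ K|y_1|^\alpha-y_2\}. \tag{3.14}$$

The function $f$ is real-valued and $\mu$-strongly convex, with minimum $f(0)=0$. Take any $x_0=(\xi,\zeta)$ with $|\xi|^\alpha\le\zeta<K|\xi|^\alpha$. We show by induction that $x_k=(\rho^k\xi,\rho'^k\zeta)$. If this holds at index $k$, then

$$y:=\operatorname{prox}_{\lambda,Q}(x_k)=\Big(\frac{\rho^k\xi}{1+m},\ \frac{\rho'^k\zeta}{1+m'}\Big)$$

satisfies

$$K|y_1|^\alpha=\frac{\rho'^k|\xi|^\alpha}{1+m'}\le y_2.$$

Thus $f(y)=Q(y)$. Since $f\ge Q$ everywhere, $y$ is also $\operatorname{prox}_{\lambda,f}(x_k)$, and (1.2) gives the formula at index $k+1$. At the iterates themselves, however,

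$$f(x_k)\ge\big(K|\xi|^\alpha-\zeta\big)\rho'^k.$$

Hence $\omega(f,x_0)\ge\rho'$. Letting $m'\downarrow m$ completes the proof. □

**Corollary 3.7.** *Fix $\lambda,\mu>0$. Consider either the class of real-valued convex functions satisfying (RSI) with constant $\mu$, or the class satisfying (PL) with constant $\mu$. The worst-case value of $\omega$ over the class equals $(1+m)^{-2}$ for $\gamma=1$. It is strictly larger for every other $\gamma\in(0,2)$, and it is at least $(1+2m)^{-1}$ for every $\gamma\in(1,2)$.*

*Proof.* Both classes contain the real-valued $\mu$-strongly convex functions. By Theorem 3.6, the worst case is at least $W(\gamma)$, with equality for $\gamma\le1$. For $\gamma<1$, we have $W(\gamma)\ge\rho^2>(1+m)^{-2}=W(1)$. For $\gamma>1$,

$$W(\gamma)\ge\frac{m(\gamma-1)+(1+m)\rho}{1+2m}=\frac1{1+2m}>\frac1{(1+m)^2}.$$

This proves the corollary. □

**Remark 3.8.** The factor $W$ is discontinuous:

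$$\lim_{\gamma\downarrow1}W(\gamma)=\frac1{1+m}=\sqrt{W(1)}.$$

An arbitrarily small over-relaxation therefore asymptotically doubles the worst-case number of iterations needed for a given accuracy in $f(x_k)$. In (3.14), the proximal points stay in the convex region where $f=Q$. Each over-relaxed iterate lies outside it, where $f$ grows linearly. This happens for a set of starting points with nonempty interior.

The loss is confined to the points $x_k$. In the setting of Theorem 3.6(ii), $f(p_k)-f^*\le\|x_k-x^*\|^2/(2\lambda)$ has asymptotic factor at most $W(\gamma)^2$. For $\gamma=1+1/(1+2m)$, this equals $(1+2m)^{-2}$ and improves on the PPA. The linear-rate gain from over-relaxation is thus retained by reporting $p_k$.

## 4. Conclusion

For real-valued convex functions, the sublinear rate of the objective values along the GPPA survives over-relaxation and arbitrary variation of the parameters, as long as $\lambda_k/(2-\gamma_k)$ is bounded. With constant parameters, moderate over-relaxation improves the worst-case constant for Lipschitz functions. Under (RSI) or (PL), by contrast, the classical PPA has the strictly best worst-case asymptotic factor for $f(x_k)$.

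We have not determined the exact finite-horizon worst case for $\gamma>\sqrt2$. For $\gamma>1$ under (PL), or under (RSI) with several minimizers, we have shown only that the worst-case factor is at least $W(\gamma)$. The exact factors under quadratic growth or the error bound alone are also left open.
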